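# Differentially Private Precision Matrix Estimation without Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $(\epsilon,\delta)$-differentially private estimation of a $p\times p$ Gaussian precision matrix whose graph has at most $s$ edges and degree at most $d$. Assuming bounded eigenvalues, Su, Guo and Zhang bounded the cost of privacy in Frobenius norm by $p^2\sqrt{s\log(1/\delta)}/(n\epsilon)$. For $\log(1/\delta)\lesssim p/\log^2p$ we reduce it to $(p+s)\sqrt{\log(1/\delta)}/(n\epsilon)$. Errors are measured relative to the diagonal, and nothing is assumed about the eigenvalues or the size of the observations. Up to a factor $\sqrt{\log p\log(1/\delta)}$, the same estimator has cost $d\sqrt p/(n\epsilon)$ in spectral norm and $\sqrt{p+s}/(n\epsilon)$ entrywise. Lower bounds show that these costs are optimal apart from the logarithmic factors displayed. The estimator uses $(np)^{O(d)}$ operations.

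## 1 Introduction

The precision matrix of a Gaussian vector records its conditional independences. It is also the quantity needed in discriminant analysis, portfolio selection and network reconstruction, where the variables often outnumber the observations.

Let $X=(x_1,\dots,x_n)$ have independent $\mathcal N(0,\Sigma^*)$ columns in $\mathbb R^p$. Suppose that the graph of $\Theta^*=\Sigma^{*-1}$ has at most $s$ edges and degree at most $d$. When the eigenvalues are bounded above and below, the graphical lasso has Frobenius error $\sqrt{(p+s)\log p/n}$ [14]. Under growth conditions on $d$, the minimax rate is $d\sqrt{\log p/n}$ in operator norms and $\sqrt{\log p/n}+d\log p/n$ entrywise [5, 13]. The graph itself can be recovered without eigenvalue bounds by exhaustive search [12].

When the observations describe people, the estimator should also be differentially private [9]. Wang, Huai and Xu [19] and Su, Guo and Zhang [16] apply the graphical lasso to a noisy sample covariance matrix. The main theorem of [16] assumes bounded eigenvalues, calibrates the noise to observations in the unit ball, and states the Frobenius bound
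$$O\Big(\sqrt{\frac{s\log p}{n}}+\frac{p^2\sqrt{s\log(1/\delta)}}{n\epsilon}\Big).\tag{1.1}$$

Three other lines of work come closest to ours. We ignore logarithmic factors in describing them.

- Cai, Li, Xia and Zhang [7, Lemma 6] estimate one column of $\Theta^*$ at privacy cost $d/(n\epsilon)$, under eigenvalue bounds. Composing over the columns gives at best $pd/(n\epsilon)$ in Frobenius norm, $d\sqrt p/(n\epsilon)$ entrywise and $d^{3/2}\sqrt p/(n\epsilon)$ in spectral norm.
- Private hypothesis selection with locally small covers [2, 3] needs no eigenvalue bounds, and its cost is proportional to the local metric entropy, here $p+s$. It learns in total variation, which requires $n\gtrsim p$.
- For sparse *covariance* matrices with a known sub-Gaussian scale, Kumar, Pandey, Sarkar and Tian [10] and Zhang [20] determined the spectral cost $d\sqrt p/(n\epsilon)$. Their algorithms use the fact that every covariance entry is the mean of an observed variable. Entries of $\Theta^*$ are not of this form, and $\Sigma^*$ is generally dense.

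We construct one estimator that works for every positive definite $\Theta^*$ with such a graph. Put
$$D=\operatorname{diag}(\Theta^*),\qquad R=D^{-1/2}\Theta^*D^{-1/2},\qquad \Delta=D^{-1/2}(\widehat\Theta_{priv}-\Theta^*)D^{-1/2}.$$
The numbers $-R_{ij}$, $i\ne j$, are the partial correlations, and $\Delta$ is the error with the units of measurement removed. Suppose that $\log(1/\delta)\lesssim p/\log^2p$ and $n\gtrsim d^2\log^2p+\sqrt{p\log p\log(1/\delta)}/\epsilon$. Our main result, Theorem 4.5, then gives
$$\begin{aligned}
\|\Delta\|_F&\lesssim\sqrt{\frac{p+s\log p}{n}}+\frac{(p+s)\sqrt{\log(1/\delta)}}{n\epsilon},\\
\|\Delta\|_{\max}&\lesssim\sqrt{\frac{\log p}{n}}+\frac{\sqrt{(p+s)\log p\log(1/\delta)}}{n\epsilon},\\
\|\Delta\|_2&\lesssim d\sqrt{\frac{\log p}{n}}+\frac{d\sqrt{p\log p\log(1/\delta)}}{n\epsilon},
\end{aligned}$$
with absolute constants. The last two bounds gain a factor $\sqrt d$ or more over the columnwise costs, and they can tend to zero when $n\ll p$. For $R$ alone, the dimension enters only through $\log p$ (Theorem 4.1). Theorem 4.7 shows that the three privacy terms are optimal apart from their logarithmic factors.

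The construction has two parts. The first is an estimate of each $R_{ij}$ whose sensitivity is $O(1/n)$ on all datasets. Like Ren, Sun, Zhang and Zhou [13], we read the entry off the noise level in a regression of two variables on the rest. We measure that level by the minimum of a bounded loss, as in S-estimation [15]. This minimum is stable however ill-conditioned the minimizer may be.

The second part releases a sparse matrix with independent and almost unbiased errors. Sampling entries at a rate quadratic in their size goes back to Achlioptas and McSherry [1]. Zhang [20] used this idea, together with the matrix Bernstein inequality, to gain $\sqrt d$ under privacy. We implement it by a single scalar mechanism, which avoids the logarithmic losses of private selection over many scales.

Section 2 collects background. Section 3 gives the algorithms and proves their privacy. Section 4 contains the upper and lower bounds, and Section 5 concludes.

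## 2 Preliminaries

### 2.1 Differential privacy

Two datasets in $\mathbb R^{p\times n}$ are *neighbors* if they differ in one column.

**Definition 2.1** ([9]). An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr(\mathcal M(X)\in\mathcal S)\le e^\epsilon\Pr(\mathcal M(X')\in\mathcal S)+\delta$ for all neighbors $X,X'$ and all measurable $\mathcal S$.

We use the following facts from [9]. Each holds for any single pair of neighbors.

- A scalar that changes by at most $b$ is made $(\epsilon,0)$-private by Laplace noise of scale $b/\epsilon$.
- For $\epsilon<1$, a vector that changes by at most $b$ in Euclidean norm is made $(\epsilon,\delta)$-private by independent Gaussian noise with standard deviation greater than $b\sqrt{2\log(1.25/\delta)}/\epsilon$.
- Privacy parameters add under composition and are preserved by post-processing.

### 2.2 Notation and concentration inequalities

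Throughout, $n\ge12$, $0<\epsilon\le1$, $0<\delta,\beta\le1/4$, $1\le d<p$ and $d\le s\le pd/2$. Let $\mathcal G(s,d)$ be the set of all positive definite matrices whose graph has at most $s$ edges and degree at most $d$. Put
$$L=\log(p/\beta)>2,\qquad \ell=\log(1/\delta)>1,\qquad \tau=\sqrt{L/n}+dL/n .$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|\cdot\|_w$ for the $l_w\to l_w$ operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line. The sample average and the expectation over one observation $x$ are denoted by $P_n$ and $P$.

*With high probability* means with failure probability at most $\beta/30$. Fewer than 30 such events are used in all.

The following inequalities are standard. In the first three, $t\ge1$ and the failure probability is at most $2e^{-t}$.

**(F1)** [18, Theorem 8.1.6] Let functions $f_\gamma$ be indexed by a centered Euclidean ball of radius $r$ and dimension $k$. If $f_0=0$ and $\|f_\gamma(x)-f_{\gamma'}(x)\|_{\psi_2}\le C|\gamma-\gamma'|$, then $\sup_\gamma|(P_n-P)f_\gamma|\le Cr\sqrt{(k+t)/n}$.

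**(F2)** [18, Theorem 8.3.23, with the bounded differences inequality] On a class of sets of VC dimension $k$, $\sup|P_n-P|\le C\sqrt{(k+t)/n}$.

**(F3)** [18, Theorem 2.8.2] If the $Z_i$ are independent with $\|Z_i\|_{\psi_2}\le C$, and $a_i\ge0$, then $\sum a_iZ_i^2\le C(\sum a_i+t\max a_i)$.

**(F4)** [17, Theorem 6.2] Let $Q_k$ be independent centered symmetric $p\times p$ matrices with $\mathbb EQ_k^m\preceq\frac{m!}{2}b^{m-2}V_k$ for all integers $m\ge2$. With $v=\|\sum V_k\|_2$, we have $\Pr(\lambda_{\max}(\sum Q_k)\ge y)\le p\exp(-y^2/(2v+2by))$ for $y\ge0$.

## 3 Methods

We first estimate $R$, which can be done without knowing the scales of the variables. We then estimate $D$ and combine the two.

### 3.1 Differentially private estimation of the partial correlations

Let $\rho(z)=\min\{|z|,1\}$. For $y\ge0$ and $\xi\sim\mathcal N(0,1)$, let $\phi(y)=\mathbb E\rho(y\xi)$. Differentiating gives
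$$\phi'(y)=\sqrt{2/\pi}\,\big(1-e^{-1/(2y^2)}\big),\qquad (y\phi'(y))'=\sqrt{2/\pi}\,\big(1-(1+y^{-2})e^{-1/(2y^2)}\big).$$
Hence $\phi$ is increasing, and
$$\phi'\ge0.3\ \text{ on }(0,1],\qquad \phi'\ge\tfrac23\ \text{ on }(0,\tfrac12],\qquad y\phi'(y)\ \text{ increases on }(0,\tfrac12].\tag{3.1}$$

Let $A$ be a set of one or two indices and let $a\in\mathbb R^A$. Call $v\in\mathbb R^p$ *admissible* if $v_A=a$ and $v$ has at most $2d$ nonzero coordinates outside $A$. Define
$$F_A(a)=\min\Big\{\phi(\tfrac12),\ \inf_{v\text{ admissible}}P_n\,\rho(v^Tx)\Big\}.\tag{3.2}$$
We write $F_i$ and $F_{ij}$ when $A=\{i\}$ and $A=\{i,j\}$.

For $0\le r\le1$ let
$$\kappa(r)=\sqrt{(1-r)/(1+r)},\qquad \psi(r)=\phi(\tfrac12)-\phi(\kappa(r)/2).$$
Extend $\psi$ to an odd function. It maps $[-1,1]$ onto $[-\phi(\frac12),\phi(\frac12)]$. Since $|\kappa'(r)|=(1+r)^{-1}(1-r^2)^{-1/2}\ge1/2$, (3.1) shows that $\psi^{-1}$ is $6$-Lipschitz. For $i<j$ put
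$$M_{ij}^\pm=\sup_{a,b\ge0}\ \pm\big\{F_{ij}(a,-b)-F_{ij}(a,b)\big\},\qquad \widetilde R_{ij}=\psi^{-1}(M_{ij}^+-M_{ij}^-).\tag{3.3}$$

Let $\lambda\ge0$ be the smallest number for which the graph $\{ij:|\widetilde R_{ij}|>\lambda\}$ has at most $s$ edges and degree at most $d$. Let $U$ be the symmetric matrix with zero diagonal and entries
$$U_{ij}=\operatorname{sign}(\widetilde R_{ij})\,(|\widetilde R_{ij}|-\lambda)_+ .\tag{3.4}$$

It remains to release $U$. For $h\in(0,1]$ and $u\in\mathbb R$ set
$$g=\frac hL\log\big(1+e^{L(|u|-h)/h}\big),\qquad q=1-e^{-g^2},\qquad \omega=\max\{\sqrt q,h\}.$$
Let $K_h(u)$ be the law of
$$B\Big(\frac{u}{\omega^2}+\frac{\xi}{\omega}\Big),\qquad B\sim\text{Bernoulli}(q)\ \text{ and }\ \xi\sim\mathcal N(0,1)\ \text{ independent}.\tag{3.5}$$
This mechanism almost always maps zero to zero. The choice $h=1$ gives light tails, while a smaller $h$ gives a smaller bias. Below, $C_0$ is a sufficiently large absolute constant.

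> **Algorithm 1** (private partial correlations)
>
> **Input:** $X$, $s$, $d$, $\epsilon$, $\delta$, $\beta$. **Output:** $\widehat R_{priv}$.
>
> 1. Compute $U$ by (3.2)–(3.4).
> 2. Set $h_1=1$, $h_2=\min\{1,\sqrt{L/d}\}$ and $\sigma_k=C_0(\sqrt{s\ell}+L\ell/h_k)/(n\epsilon)$ for $k=1,2$.
> 3. For $k=1,2$, form a symmetric matrix $Y_k$ with zero diagonal by drawing $(Y_k)_{ij}/\sigma_k\sim K_{h_k}(U_{ij}/\sigma_k)$ independently for $i<j$.
> 4. Define the norms
> $$N_1(Q)=\frac1{\sigma_1}\max\Big\{\frac{\|Q\|_F}{\sqrt{s+L}},\frac{\|Q\|_{\max}}{\sqrt L},\frac{\|Q\|_1}{d\sqrt L}\Big\},\qquad N_2(Q)=\frac{\|Q\|_2}{\sigma_2\sqrt{dL}}.$$
> Let $\widehat U$ minimize $N_1(Q-Y_1)+N_2(Q-Y_2)$ over symmetric $Q$ with zero diagonal.
> 5. Return $\widehat R_{priv}=I+\widehat U$.

### 3.2 Differentially private estimation of the precision matrix

The entries of $D$ range over $(0,\infty)$, so we use propose-test-release [8]. Define
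$$T_i=4\inf\{a\ge0:F_i(a)\ge\phi(\tfrac14)\},\qquad H=\min_i\,\sup_{a>0}\,\min\big\{\phi(\tfrac14)-F_i(a),\ F_i(4a)-\phi(\tfrac38)\big\}.$$
The statistic $T_i$ estimates $\sqrt{D_{ii}}$, and $H>0$ certifies that it is stable.

> **Algorithm 2** (private precision matrix)
>
> **Input:** $X$, $s$, $d$, $\epsilon$, $\delta$, $\beta$. **Output:** $\widehat\Theta_{priv}$.
>
> 1. Compute $\widehat R_{priv}$ by Algorithm 1.
> 2. Set $\sigma_0=C_0\sqrt{p\ell}/(n\epsilon)$. Independently draw a Laplace variable $\zeta$ of scale $4/(n\epsilon)$ and $\xi_1,\dots,\xi_p\sim\mathcal N(0,1)$.
> 3. If $H>0$ and $H+\zeta>1/n+8\ell/(n\epsilon)$, set $\widehat D=\operatorname{diag}(T_i^2e^{2\sigma_0\xi_i})$. Otherwise set $\widehat D=I$.
> 4. Return $\widehat\Theta_{priv}=\widehat D^{1/2}\widehat R_{priv}\widehat D^{1/2}$.

**Theorem 3.1.** *On all of $\mathbb R^{p\times n}$, Algorithm 1 is $(\epsilon/2,\delta/2)$-differentially private and Algorithm 2 is $(\epsilon,\delta)$-differentially private.*

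The proof rests on two lemmas. In the first, primes mark quantities computed from $X'$.

**Lemma 3.2.** *Let $X,X'$ be neighbors.*

*(a) We have $\|U-U'\|_{\max}\le48/n$, and $U,U'$ differ in at most $2s$ entries above the diagonal.*

*(b) We have $|H-H'|\le1/n$. If $H>0$, then $0<T_i<\infty$ and $F_i(T_i/4)=\phi(\frac14)$. If also $H'>0$, then $|\log T_i-\log T_i'|\le36/n$.*

*Proof.* Since $0\le\rho\le1$, we have $\sup_a|F_A(a)-F_A'(a)|\le1/n$. Thus $|H-H'|\le1/n$ and $|\widetilde R_{ij}-\widetilde R'_{ij}|\le24/n$.

(a) The graph $\{ij:|\widetilde R'_{ij}|>\lambda+24/n\}$ is contained in $\{ij:|\widetilde R_{ij}|>\lambda\}$. By symmetry $|\lambda-\lambda'|\le24/n$, which gives the first claim. Each of $U,U'$ has at most $s$ nonzero entries above the diagonal, which gives the second.

(b) For $a>0$, the infimum in $F_i(a)$ is that of $P_n\rho(a\,v^Tx)$ over the vectors $v$ admissible for $v_i=1$. Hence $F_i$ is concave and nondecreasing on $[0,\infty)$. Taking $v=e_i$ shows that $F_i(a)\to0=F_i(0)$ as $a\to0$, so $F_i$ is continuous.

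If $H>0$, some $a>0$ satisfies $F_i(a)<\phi(\frac14)$ and $F_i(4a)>\phi(\frac38)$. So $t=T_i/4$ lies in $(a,4a)$, and by (3.1),
$$F_i(t)=\phi(\tfrac14),\qquad F_i(4t)\ge\phi(\tfrac38)\ge\phi(\tfrac14)+\tfrac1{12}.$$
Concavity gives $F_i((1+36/n)t)\ge\phi(\frac14)+1/n$. Therefore $T_i'\le(1+36/n)T_i$. Exchanging $X$ and $X'$ completes the proof. ∎

For two laws and $\alpha\ge1$, write $J_\alpha(P_1,P_2)=\int(dP_1/dP_2)^\alpha\,dP_2$. This is the moment used in Rényi differential privacy [11].

**Lemma 3.3.** *There are constants $c,C$ such that, if $|u_1-u_2|\le\eta$ and $\alpha\eta L/h\le c$, then*
$$J_\alpha(K_h(u_1),K_h(u_2))\le\exp(C\alpha^2\eta^2).$$

*Proof.* The derivative of $z\mapsto\log(1+e^z)$ is at most $1$ and at most the function itself. So, as functions of $u$, $g$ is $1$-Lipschitz and $\log g$ is $(L/h)$-Lipschitz. Also $|u|\le g+h$ and $g^2e^{-g^2}\le q$, whence
$$|u|\sqrt{1-q}\le(g+h)e^{-g^2/2}\le\sqrt q+h\le2\omega.\tag{3.6}$$
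Almost everywhere we therefore have
$$\Big|\frac{d\omega}{du}\Big|\le\frac{ge^{-g^2}}{\sqrt q}\le\sqrt{1-q},\qquad \Big|\frac{d}{du}\frac u{\omega^2}\Big|\le\frac1{\omega^2}+\frac{2|u|\sqrt{1-q}}{\omega^3}\le\frac5{\omega^2}.\tag{3.7}$$

Use subscripts $1,2$ for values at $u_1,u_2$. Separating the atom at zero gives
$$J_\alpha(K_h(u_1),K_h(u_2))=J_B+q_1^\alpha q_2^{1-\alpha}(J_N-1).\tag{3.8}$$
Here $J_B$ is the moment for the two Bernoulli laws, and $J_N$ is the moment for the two laws $\mathcal N(u_k/\omega_k^2,\omega_k^{-2})$.

Let $t=\log(g_1^2/g_2^2)$. For small $c$ we have $\alpha|t|\le1$, and so $g_2|t|\le2g_2\eta/\min\{g_1,g_2\}\le4\eta$. The variable $B$ is distributed as the indicator that a Poisson variable of mean $g^2$ is positive. Data processing and the formula for Poisson laws yield
$$\log J_B\le g_2^2\big(e^{\alpha t}-1-\alpha(e^t-1)\big)\le g_2^2\alpha^2t^2\le16\alpha^2\eta^2 .$$
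Concavity of $y\mapsto1-e^{-y}$ gives $q_1/q_2\le e^{|t|}$. Hence $q_1^\alpha q_2^{1-\alpha}\le eq_1\le e\omega_1^2$.

An affine map takes the two normal laws to $\mathcal N(0,1)$ and $\mathcal N(\mu,1+\vartheta)$, where
$$\mu=\omega_1\big(u_2/\omega_2^2-u_1/\omega_1^2\big),\qquad 1+\vartheta=\omega_1^2/\omega_2^2 .$$
Since $\eta\le c\,\omega_1/\alpha$, (3.7) shows that $\omega\ge\omega_1/2$ between $u_1$ and $u_2$, and that $|\mu|+|\vartheta|\le C\eta/\omega_1\le1/(2\alpha)$. A Gaussian integral gives
$$\log J_N=\frac{\alpha(\alpha-1)\mu^2}{2(1+\alpha\vartheta)}+\frac{\alpha\log(1+\vartheta)-\log(1+\alpha\vartheta)}2\le\alpha^2(\mu^2+\vartheta^2)\le1 .$$
Thus $J_N-1\le C\alpha^2\eta^2/\omega_1^2$. The factors $\omega_1^2$ cancel in (3.8), and the lemma follows. ∎

*Proof of Theorem 3.1.* Fix neighbors and $k\in\{1,2\}$. Take $\eta=48/(n\sigma_k)$ and $\alpha=1+12\ell/\epsilon\le13\ell/\epsilon$. Then
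$$\alpha\eta L/h_k\le624/C_0,\qquad s\alpha^2\eta^2\le(624/C_0)^2\ell .$$
For large $C_0$, Lemmas 3.2(a) and 3.3 show that the two laws $P_1,P_2$ of $Y_k$ satisfy $J_\alpha(P_1,P_2)\le e^\ell$. By Markov's inequality,
$$P_1\big(dP_1/dP_2>e^{\epsilon/4}\big)\le e^{\ell-(\alpha-1)\epsilon/4}=\delta^2\le\delta/4 .$$
So each $Y_k$ is $(\epsilon/4,\delta/4)$-private. Algorithm 1 is a post-processing of $(Y_1,Y_2)$.

Now consider $\widehat D$. If $H,H'>0$, it is a function of $H+\zeta$ and $(\log T_i+\sigma_0\xi_i)_i$. By Lemma 3.2(b), these are jointly $(\epsilon/2,\delta/4)$-private for this pair. Otherwise $H,H'\le1/n$, and on each dataset $\widehat D=I$ with probability at least $1-\delta/4$. In both cases the $(\epsilon/2,\delta/4)$ inequality holds. Composition finishes the proof. ∎

**Remark 3.4** (computation). We have $n P_n\rho(v^Tx)=\min_{S}\{n-|S|+\sum_{t\in S}|v^Tx_t|\}$, where $S$ runs over sets of observations. For fixed $S$ and fixed support of $v$, this is a least absolute deviations problem. So the infimum in (3.2) is attained at a vector whose nonzero coordinates outside $A$ solve a nonsingular system of at most $2d$ equations $v^Tx_t=0$.

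There are $(np)^{O(d)}$ such vectors, each linear in $a$. Thus $F_A$ is a piecewise linear function of at most two variables with $(np)^{O(d)}$ pieces, and $M^\pm_{ij}$, $T_i$ and $H$ take $(np)^{O(d)}$ arithmetic operations. The remaining steps evaluate fixed univariate functions, draw noise and solve one convex program. The output is symmetric, but we do not force it to be positive definite.

## 4 Theoretical analysis

From now on the columns of $X$ are independent $\mathcal N(0,\Theta^{*-1})$ vectors, and $C_1$ is a sufficiently large absolute constant.

### 4.1 Differentially private estimation of the partial correlations

**Theorem 4.1.** *Let $\Theta^*\in\mathcal G(s,d)$ and $n\ge C_1dL$. With probability at least $1-\beta$, Algorithm 1 satisfies*
$$\begin{aligned}
\|\widehat R_{priv}-R\|_F&\le C\big(\tau\sqrt s+\sigma_1\sqrt{s+L}\big),\\
\|\widehat R_{priv}-R\|_{\max}&\le C\big(\tau+\sigma_1\sqrt L\big),\\
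\|\widehat R_{priv}-R\|_w&\le C\big(d\tau+\sigma_2\,d^{1/w}\sqrt L\big)\qquad\text{for all }1\le w\le2 .
\end{aligned}$$
*In particular, if also $n\ge d^2L$ and $s\ge L^2\ell$, then*
$$\|\widehat R_{priv}-R\|_F\le C\Big(\sqrt{\frac{sL}{n}}+\frac{s\sqrt{\ell}}{n\epsilon}\Big).\tag{4.1}$$

Three lemmas are needed. For $|A|\le2$ put
$$V=(\Theta^*_{AA})^{-1},\qquad \nu(a)=\sqrt{a^TVa},\qquad \bar F_A(a)=\phi\big(\min\{\nu(a),\tfrac12\}\big),\qquad E_A=\sup_a|F_A(a)-\bar F_A(a)| .$$
The vector $z=V^{1/2}(\Theta^*x)_A$ is standard normal. It is independent of $x_{A^c}$, because $\operatorname{Cov}(\Theta^*x,x)=I$. Let
$$W_A=\sup_{|b|\le1}|(P_n-P)\rho(b^Tz)| .$$
By (F1), $\|W_A\|_{\psi_2}\le C/\sqrt n$.

**Lemma 4.2.** *Let $n\ge C_1dL$. On the intersection of four high-probability events, every $A$ with $1\le|A|\le2$ satisfies*
$$W_A\le C\sqrt{L/n},\qquad E_A\le W_A+C\,\frac{dL+\log n}{n}\le C\tau .$$

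*Proof.* The bound on $W_A$ holds with high probability by a union bound.

Given $A$ and $a$, let $v^*=\Theta^*_{\cdot A}Va$, $b=V^{1/2}a$ and $\nu=\nu(a)=|b|$. Then $v^*$ is admissible and $v^{*T}x=b^Tz$. If $\nu\le1/2$, this gives $F_A(a)\le\bar F_A(a)+W_A$. If $\nu>1/2$, then $F_A(a)\le\bar F_A(a)$ by definition.

For the reverse inequality, write an admissible vector as $v=v^*+\gamma$. The vector $\gamma$ is supported on at most $4d$ coordinates outside $A$. With $u^2=\gamma^T\Sigma^*\gamma$, independence gives
$$v^Tx=b^Tz+\gamma^Tx\sim\mathcal N(0,\nu^2+u^2).$$

*Case $\nu^2+u^2>1$.* We have $\rho(v^Tx)=\int_0^1\mathbf 1\{|v^Tx|>y\}\,dy$. For a fixed support of size at most $2d+2$, the sets $\{x:|v^Tx|>y\}$ are unions of two half-spaces and have VC dimension at most $Cd$. Apply (F2) with $t=CdL$ and take a union bound over supports. With high probability, $|(P_n-P)\rho(v^Tx)|\le0.1$ for all such $v$. In the present case, (3.1) then gives
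$$P_n\rho(v^Tx)\ge\phi(1)-0.1\ge\phi(\tfrac12).$$

*Case $\nu^2+u^2\le1$.* Let $G_{b,\gamma}=\rho(b^Tz+\gamma^Tx)-\rho(b^Tz)$. Since
$$|G_{b,\gamma}-G_{b,\gamma'}|\le|(\gamma-\gamma')^Tx|,$$
(F1) applies on each support, with the Euclidean structure given by $\Sigma^*$. This is why no eigenvalue bound is needed.

Take $t=C(dL+\log n)$. Use a union bound over $A$, over the supports of $\gamma$, over the radii $1/n,2/n,\dots,1$, and over $b$ in a $(1/n)$-net of the unit ball with at most $Cn^2$ points. Moving $b$ to the net changes $G_{b,\gamma}$ by at most $2|z|/n$, and by (F3), $P_n|z|\le C$ for all $A$ with high probability. We obtain, uniformly in $|b|\le1$ and $u\le1$,
$$|(P_n-P)G_{b,\gamma}|\le C\Big(u+\frac1n\Big)\sqrt{\frac tn}+\frac Cn\le0.15\,u^2+\frac{Ct}n .$$
By (3.1), $\phi(\sqrt{\nu^2+u^2})\ge\phi(\nu)+0.15\,u^2$. Hence
$$P_n\rho(v^Tx)=\phi\big(\sqrt{\nu^2+u^2}\big)+(P_n-P)\rho(b^Tz)+(P_n-P)G_{b,\gamma}\ge\phi(\nu)-W_A-\frac{Ct}n .$$

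The two cases give $F_A(a)\ge\bar F_A(a)-W_A-Ct/n$. The last inequality of the lemma uses $\log n\le\sqrt n$. ∎

**Lemma 4.3.** *For $i<j$, we have $|\widetilde R_{ij}-R_{ij}|\le24E_{\{i,j\}}$.*

*Proof.* Let $\bar M^\pm$ be defined by (3.3) with $\bar F_{ij}$ in place of $F_{ij}$. Then $|M_{ij}^\pm-\bar M^\pm|\le2E_{\{i,j\}}$. It suffices to show that $\bar M^+-\bar M^-=\psi(r)$, where $r=R_{ij}$.

Inverting the $2\times2$ matrix $\Theta^*_{AA}$ shows that $V_{12}=-r\sqrt{V_{11}V_{22}}$. The suprema are unchanged by rescaling $a$ and $b$, so we may assume that
$$\nu(a,\pm b)^2=a^2+b^2\mp2rab .$$
Changing the sign of $r$ exchanges $\bar M^+$ and $\bar M^-$, so let $r\ge0$. Put $y=\nu(a,-b)$ and $\kappa=\kappa(r)$. Then $\kappa y\le\nu(a,b)\le y$, with equality on the left when $a=b$. Thus $\bar M^-=0$ and
$$\bar M^+=\sup_{y\ge0}\big\{\phi(\min\{y,\tfrac12\})-\phi(\min\{\kappa y,\tfrac12\})\big\}.$$
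For $y<1/2$, the expression has derivative $\phi'(y)-\kappa\phi'(\kappa y)$, which is nonnegative by (3.1). For $y\ge1/2$ the expression is nonincreasing. Its value at $y=1/2$ is $\psi(r)$. ∎

**Lemma 4.4.** *Given $X$, on the intersection of five high-probability events, $N_1(Y_1-U)\le C$ and $N_2(Y_2-U)\le C$.*

*Proof.* First let $Y\sim K_h(u)$ be a scalar. Then $\mathbb EY=uq/\omega^2$, which equals $u$ when $q\ge h^2$. Otherwise $\omega=h$, and (3.6) gives $|\mathbb EY-u|\le|u|(1-q)\le2h$.

Since $0\le1-\omega^2\le\sqrt{1-q}$, (3.6) also gives
$$|Y-u|\le(1-B)(g+1)+B\,\frac{2+|\xi|}{\omega}.$$
Using $\Pr(B=0)=e^{-g^2}$, $q\le\omega^2$ and $\omega\ge h$, we conclude that
$$|\mathbb EY-u|\le2h,\qquad \mathbb E|Y-u|^m\le(C\sqrt m)^m\,h^{2-m}\quad(m\ge2).\tag{4.2}$$

At $u=0$ we have $q\le g^2\le e^{-2L}/L^2\le\beta^2/(4p^2)$. So for each $k$, with high probability, $Y_k$ vanishes wherever $U$ does. It remains to bound the matrix $Z_k$ that equals $(Y_k-U)/\sigma_k$ on the support of $U$ and is zero elsewhere. This support has at most $s$ edges and degree at most $d$.

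For $h=1$, (4.2) says that the entries have $\psi_2$ norm at most $C$. By (F3) and a union bound, with high probability,
$$\|Z_1\|_F\le C\sqrt{s+L},\qquad \|Z_1\|_{\max}\le C\sqrt L .$$
The second bound implies $\|Z_1\|_1\le Cd\sqrt L$.

If $d\le L$, then $h_2=1$. By (F3), with high probability every row of $Z_2$ has Euclidean norm at most $C\sqrt L$. Hence $\|Z_2\|_2\le\|Z_2\|_1\le C\sqrt{dL}$.

If $d>L$, then $h_2=\sqrt{L/d}$ and $\|\mathbb EZ_2\|_2\le2h_2d=2\sqrt{dL}$. The matrix $Z_2-\mathbb EZ_2$ is a sum of independent centered multiples of $e_ie_j^T+e_je_i^T$, one for each edge of $U$. By (4.2), the summands and their negatives satisfy (F4) with $b=C/h_2$ and $V_{ij}=C(e_ie_i^T+e_je_j^T)$. Here $v\le Cd$. So with high probability,
$$\|Z_2-\mathbb EZ_2\|_2\le C\big(\sqrt{dL}+L/h_2\big)\le C\sqrt{dL}.\qquad∎$$

*Proof of Theorem 4.1.* Lemmas 4.2 and 4.3 give $|\widetilde R_{ij}-R_{ij}|\le C\tau$ for all $i<j$. The graph $\{ij:|\widetilde R_{ij}|>C\tau\}$ is then contained in the true graph, so $\lambda\le C\tau$ and $\|I+U-R\|_{\max}\le C\tau$. The symmetric matrix $I+U-R$ has at most $4s$ nonzero entries, and at most $2d$ in each row. Therefore
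$$\|I+U-R\|_F\le C\tau\sqrt s,\qquad \|I+U-R\|_w\le Cd\tau .$$

By Lemma 4.4, the objective in step 4 is at most $C$ at $Q=U$, and hence also at $\widehat U$. The triangle inequality gives $N_k(\widehat U-U)\le C$ for $k=1,2$. Since $\sigma_1\le\sigma_2$, Riesz–Thorin interpolation between $w=1$ and $w=2$ gives
$$\|\widehat U-U\|_w\le C\sigma_2d^{1/w}\sqrt L .$$
Adding the bounds for $I+U-R$ and $\widehat U-U$ proves the three inequalities. Under the conditions of (4.1), we have $\tau\le2\sqrt{L/n}$, $L\le s$ and $\sigma_1\le C\sqrt{s\ell}/(n\epsilon)$. ∎

### 4.2 Differentially private estimation of the precision matrix

We come to the main result. Put $\bar p=\max\{p,L^2\ell\}$, which equals $p$ unless $\delta<e^{-p/L^2}$.

**Theorem 4.5.** *Let $\Theta^*\in\mathcal G(s,d)$ and $n\ge C_1\big(dL+\sqrt{\bar pL\ell}/\epsilon\big)$. With probability at least $1-\beta$, the error $\Delta=D^{-1/2}(\widehat\Theta_{priv}-\Theta^*)D^{-1/2}$ of Algorithm 2 satisfies*
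$$\|\Delta\|_F\le C\Big(\sqrt{\frac{p+sL}{n}}+\frac{dL\sqrt{p+s}}{n}+\frac{(\bar p+s)\sqrt\ell}{n\epsilon}\Big),\tag{4.3}$$
$$\|\Delta\|_{\max}\le C\Big(\tau+\frac{\sqrt{(\bar p+s)L\ell}}{n\epsilon}\Big),\tag{4.4}$$
$$\|\Delta\|_w\le C\Big(d\tau+\frac{d^{1/2+1/w}\sqrt{\bar pL\ell}}{n\epsilon}\Big)\qquad\text{for all }1\le w\le2 .\tag{4.5}$$

*Proof.* We work on the events used for Theorem 4.1 and write $E_i,W_i$ for $E_{\{i\}},W_{\{i\}}$. For large $C_1$, every $E_i$ is at most $1/24$.

*The test passes.* For $A=\{i\}$ and $a\ge0$ we have $\nu(a)=a/\sqrt{D_{ii}}$. Taking $a=\sqrt{D_{ii}}/8$ in the definition of $H$ and using (3.1) gives $H\ge\frac1{12}-\frac1{24}=\frac1{24}$. Since $n\epsilon\ge C_1L^{3/2}\ell$, the test in step 3 passes with high probability.

*The scales are accurate.* We have $F_i(T_i/4)=\phi(\frac14)$, so (3.1) gives
$$\Big|\min\Big\{\frac{T_i}{4\sqrt{D_{ii}}},\frac12\Big\}-\frac14\Big|\le\frac32E_i\le\frac1{16}.$$
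Thus $|T_i/\sqrt{D_{ii}}-1|\le6E_i$. With high probability $\max_i\sigma_0|\xi_i|\le C\sigma_0\sqrt L\le1$. The diagonal matrix $\Gamma=\widehat D^{1/2}D^{-1/2}$ therefore satisfies
$$|\Gamma_{ii}-1|\le C(E_i+\sigma_0|\xi_i|)\le C(\tau+\sigma_0\sqrt L)\le C.\tag{4.6}$$

*Entrywise and operator norms.* Write
$$\Delta=\Gamma(\widehat R_{priv}-R)\Gamma+(\Gamma-I)R\,\Gamma+R(\Gamma-I).\tag{4.7}$$
Multiplication by a diagonal matrix increases each of our norms by at most a factor equal to its largest absolute entry. From $L\ell\le\sqrt{\bar p\ell}$, $1/h_2\le\sqrt d$ and $s\le pd$, we get
$$\sigma_1\le\frac{C\sqrt{(\bar p+s)\ell}}{n\epsilon},\qquad \sigma_2\le\frac{C\sqrt{\bar pd\ell}}{n\epsilon}.$$
By Theorem 4.1, the first term of (4.7) obeys (4.3)–(4.5). The other two terms obey (4.4) and (4.5), by (4.6) and the bounds $\|R\|_{\max}\le1$ and $\|R\|_w\le d+1$.

*Frobenius norm.* Let $a_i=(R^2)_{ii}$. Then $a_i\ge1$ and $\sum_i(a_i-1)=\|R-I\|_F^2\le2s$. Since $R^2\preceq\|R\|_2R$, we also have $a_i\le\|R\|_2\le1+\sqrt{2s}$. By (4.6) and Lemma 4.2,
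$$\|(\Gamma-I)R\|_F^2=\sum_ia_i(\Gamma_{ii}-1)^2\le C\sum_ia_iW_i^2+C(p+s)\Big(\frac{d^2L^2}{n^2}+\frac1n\Big)+C\sigma_0^2\sum_ia_i\xi_i^2 .$$

If $i$ is an isolated vertex, then $a_i=1$ and $W_i$ depends only on row $i$ of $X$. These rows are independent. By (F3), with high probability the isolated vertices contribute at most $C(p+L)/n$ to the first sum. There are at most $2s$ other vertices, and their weights $a_i$ total at most $4s$, so they contribute at most $CsL/n$.

Finally, by (F3), with high probability
$$\sum_i a_i\xi_i^2\le C(p+s+L\sqrt s)\le C(\bar p+s).$$
Together these bounds give (4.3). ∎

**Remark 4.6** (comparison with (1.1)). In each of our norms, $\|\widehat\Theta_{priv}-\Theta^*\|\le\max_i\Theta^*_{ii}\,\|\Delta\|$. So under the eigenvalue assumption of [16], Theorem 4.5 also bounds the unnormalized error.

Take $\beta=1/(2p)$. If the expression in (1.1) is at most one, then $n\ge p^2\sqrt s\ge c\,d^2L^2$, and the middle term of (4.3) is absorbed by the first. The bound (1.1) has no term $\sqrt{p/n}$, although estimating $p$ unknown diagonal entries costs that much even without privacy. When the diagonal is known to equal one, $R=\Theta^*$, and (4.1) is (1.1) with $p^2\sqrt s$ replaced by $s$.

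### 4.3 Lower bounds

The privacy terms above are necessary even for well-conditioned matrices with a known graph.

**Theorem 4.7.** *There is a constant $c>0$ with the following property. Suppose that $d\le p/2$ and $n\delta\log(1/\delta)\le c$. Take any $(\epsilon,\delta)$-differentially private estimators of $\Theta^*$ and $R$. For each inequality below there is a $\Theta^*\in\mathcal G(s,d)$, with eigenvalues in $[\frac12,\frac32]$, for which it holds with probability at least $c$:*
$$\|\Delta\|_F\ge c\min\Big\{\frac{p+s}{n\epsilon},\sqrt p\Big\},\qquad \|\Delta\|_{\max}\ge c\min\Big\{\frac{\sqrt{p+s}}{n\epsilon},\sqrt{\frac p{p+s}}\Big\},$$
$$\|\widehat R-R\|_F\ge c\min\Big\{\frac{s}{n\epsilon},\sqrt s,\sqrt p\Big\},$$
*and, when $s=\lfloor pd/2\rfloor$ and $1\le w\le2$,*
$$\|\Delta\|_w\ge c\min\Big\{\frac{d^{1/2+1/w}\sqrt p}{n\epsilon},\ d^{1/w-1/2}\Big\}.$$

The proof uses the score attack of Cai, Wang and Zhang [6], which descends from fingerprinting arguments [4]. The spectral bound has a counterpart for covariance matrices in [10].

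Let $\mathcal E$ be one of two sets of $m$ matrix positions:

- the $m=p$ diagonal positions, in which case we put $k=1$;
- the $m$ edges of a vertex-disjoint union of complete bipartite graphs $K_{k,k}$.

Let $Q_e$ be the symmetric zero-one matrix that marks position $e$, and put $\Theta(\theta)=I+\sum_{e\in\mathcal E}\theta_eQ_e$.

**Lemma 4.8.** *Let $\gamma=c_0\min\{\sqrt m/(n\epsilon),k^{-1/2}\}$ for a small constant $c_0$, and let $n\delta\ell\le c$. For every $(\epsilon,\delta)$-private estimator $\hat\theta$ there is a $\theta$ with $\|\Theta(\theta)-I\|_2\le\frac12$ such that, with probability at least $c$, at least $cm$ coordinates satisfy $|\hat\theta_e-\theta_e|\ge c\gamma$.*

*Proof.* The prior below is supported on $[-\gamma,\gamma]^m$. We may clip $\hat\theta$ to this cube, since clipping increases no coordinate error.

*The prior.* Split $\theta$ into its $k\times k$ blocks, and let the blocks be independent. Give each block $\vartheta$ a density proportional to $f^2$ on $[-\gamma,\gamma]^{k\times k}$, where
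$$f(\vartheta)=\chi(\|\vartheta\|_2)\prod_{a,b}\gamma^{-1/2}\cos\frac{\pi\vartheta_{ab}}{2\gamma},\qquad \chi(y)=\min\{1,(2-4y)_+\}.$$
Without the factor $\chi$, the function $f^2$ is a density under which the entries are independent, centered and bounded by $\gamma$. Under that density $\mathbb E\|\vartheta\|_2\le C\gamma\sqrt k\le1/8$ [18, Theorem 4.4.5]. Markov's inequality gives $\int f^2\ge1/2$.

The spectral norm is $1$-Lipschitz for the Frobenius norm, so $\int|\nabla f|^2\le Ck^2/\gamma^2$. The resulting prior density $\Pi$ is Lipschitz on $\mathbb R^m$ and supported where $\|\Theta(\theta)-I\|_2\le1/2$. It satisfies
$$\mathbb E|\nabla\log\Pi(\theta)|^2\le Cm/\gamma^2 .$$

*The attack.* Fix $\theta$ in the support. Put $\Sigma=\Theta(\theta)^{-1}$ and $r(\theta)=\mathbb E_\theta|\hat\theta-\theta|^2$. The score $S(x)$ has coordinates
$$S_e(x)=\tfrac12\{\operatorname{tr}(\Sigma Q_e)-x^TQ_ex\}.$$
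They are centered and have $\psi_1$ norm at most $C$. Moreover,
$$\operatorname{Var}(a^TS)=\tfrac12\Big\|\Sigma^{1/2}\Big(\sum_ea_eQ_e\Big)\Sigma^{1/2}\Big\|_F^2\le4|a|^2 .$$

Let $Z_t=\langle\hat\theta-\theta,S(x_t)\rangle$. Define $Z_t'$ in the same way, but compute $\hat\theta$ after replacing $x_t$ by an independent copy. Then $\mathbb EZ_t'=0$ and $\mathbb E|Z_t'|\le2\sqrt{r(\theta)}$. Both variables are bounded in absolute value by $2\gamma\sum_e|S_e(x_t)|$, whose $\psi_1$ norm is at most $Cm$.

Privacy, applied conditionally on the two datasets, gives for $y\ge0$
$$\Pr(Z_t>y)\le e^\epsilon\Pr(Z_t'>y)+\delta,\qquad \Pr(Z_t<-y)\ge e^{-\epsilon}\Pr(Z_t'<-y)-\delta .$$
Integrate these over $0\le y\le Cm\ell$. The tails beyond that range contribute at most $Cm\delta$. Hence
$$\mathbb EZ_t\le\mathbb EZ_t'+2\epsilon\,\mathbb E|Z_t'|+Cm\delta\ell\le4\epsilon\sqrt{r(\theta)}+Cm\delta\ell .$$

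*Conclusion.* Differentiation under the integral gives $\operatorname{div}_\theta\mathbb E_\theta\hat\theta=\sum_t\mathbb E_\theta Z_t$. Let $\bar r=\int r\,d\Pi$. Integration by parts and the Cauchy–Schwarz inequality give
$$m=\int\operatorname{div}_\theta\mathbb E_\theta\hat\theta\,d\Pi+\mathbb E\langle\hat\theta-\theta,\nabla\log\Pi(\theta)\rangle\le\Big(4n\epsilon+\frac{C\sqrt m}\gamma\Big)\sqrt{\bar r}+Cnm\delta\ell .$$
The last term is at most $m/2$, and $n\epsilon\le\sqrt m/\gamma$. So $\bar r\ge c_1m\gamma^2$ for an absolute constant $c_1>0$.

Each squared coordinate error is at most $4\gamma^2$. Therefore the fraction of coordinates with squared error at least $c_1\gamma^2/2$ has mean at least $c_1/8$. This fraction is at least $c_1/16$ with probability at least $c_1/16$. The same is then true for some fixed $\theta$ in the support of $\Pi$. ∎

*Proof of Theorem 4.7.* The diagonal entries of $\Theta(\theta)$ lie in $[\frac12,\frac32]$, so normalizing by $D$ changes each entry of the error by a bounded factor. The $m$ positions can be taken to lie in $m/k$ columns. On the event in Lemma 4.8, some column therefore contains at least $ck$ errors of size at least $c\gamma$, and
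$$\|\Delta\|_{\max}\ge c\gamma,\qquad \|\Delta\|_F\ge c\gamma\sqrt m,\qquad \|\Delta\|_w\ge c\gamma k^{1/w}.\tag{4.8}$$

For the bipartite family take $k=\max\{1,\lfloor2s/p\rfloor\}\le d$, and use $\min\{s,\lfloor p/(2k)\rfloor\}$ copies of $K_{k,k}$. Then $s/4\le m\le s$ and $k\asymp(p+s)/p$, so
$$\gamma\asymp\min\Big\{\frac{\sqrt s}{n\epsilon},\sqrt{\frac p{p+s}}\Big\}.$$
In this family $R=\Theta(\theta)$, so the Frobenius bound in (4.8) applies also to $\widehat R-R$ and gives the third inequality. When $s=\lfloor pd/2\rfloor$ we have $k\asymp d$, and (4.8) gives the fourth. The first two inequalities follow from the bipartite family when $s\ge p$, and from the diagonal family when $s<p$. ∎

By (4.5), when $\bar p=p$, a normalized spectral error $\alpha\le1$ is reached with
$$n\asymp\frac{d^2L}{\alpha^2}+\frac{d\sqrt{pL\ell}}{\alpha\epsilon}$$
observations. For small $\alpha$, and under its assumptions, Theorem 4.7 shows that order $d\sqrt p/(\alpha\epsilon)$ observations are necessary over graphs of degree $d$. The two theorems also show that the cost of privacy depends on $w$, whereas the non-private rate is the same for all operator norms [5].

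## 5 Conclusion

We have given one private estimator of a sparse Gaussian precision matrix that needs no eigenvalue bounds, no bounds on the data and no knowledge of scales. Its cost of privacy is optimal up to $\sqrt{\log(1/\delta)}$ in Frobenius norm, and up to $\sqrt{\log p\log(1/\delta)}$ in the entrywise and operator norms. These statements hold when $\bar p=p$ and the first term of each minimum in Theorem 4.7 is the smaller one.

The estimator takes the bounds $s$ and $d$ as inputs. Unlike the graphical lasso, it runs in polynomial time only for bounded $d$. We also do not claim that the middle term of (4.3) is optimal; it matters only when $n<d^2L^2$.
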